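# Memory as a safeguard: global convergence of the undamped Anderson stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional Anderson stepsize fits a scalar to the last $m$ secant pairs by least squares. It is known to give a convergent proximal gradient method when capped by an adaptive safeguard. This paper asks whether enough memory can replace the cap. No finite memory can: for every $m$, the uncapped method can cycle on a smooth, strongly convex function of one variable. With full memory, however, the iterates converge on every solvable convex composite problem with locally Lipschitz gradient. The reason is a monotone quantity, which also shows that in the unconstrained case the stepsize is asymptotically of AdaGrad type. For Hölder gradients we determine the exact rate exponents, which exceed the one known for the safeguarded method.

## I. Introduction

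Many problems in engineering and statistics have the composite form
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{P}$$
and are solved with proximal gradient iterations
$$x^{k+1}=\operatorname{prox}_{\gamma_{k+1}g}\big(x^k-\gamma_{k+1}\nabla f(x^k)\big).\tag{1}$$
Some of the most effective stepsizes are computed from the secant pairs
$$s^k:=x^k-x^{k-1},\qquad y^k:=\nabla f(x^k)-\nabla f(x^{k-1}).$$

The prototype is the Barzilai-Borwein (BB) rule [1]. It converges on strongly convex quadratics [6, 16], but can cycle on other strongly convex functions [4, §2]. Linesearch-free remedies therefore shorten the step, either by bounding its length [4] or by combining it with the adaptive rules of [9, 11, 12], as in [8, 14, 18].

Among the stepsizes that Ou and Themelis [14] safeguard in this way, the best performer in their experiments is the one-dimensional Anderson stepsize
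$$\gamma_{k+1}=\frac{\sum_i\langle s^i,y^i\rangle}{\sum_i\|y^i\|^2}=\operatorname*{arg\,min}_{\gamma}\sum_i\|\gamma y^i-s^i\|^2.\tag{AA$_m$}$$
The sums run over the $m$ most recent pairs, or over all pairs while fewer than $m$ are available. The case $m=1$ is the short BB rule. A similar average of the long BB rule was used by Dai and Fletcher [5]. Classical vector Anderson acceleration is a different method, whose failures are studied in [10, 15].

Once capped by the adaPG stepsize of [9], (AA$_m$) yields convergent iterates. For $\nu$-Hölder gradients the framework of [14] gives the rate $O(K^{-\nu})$, after a $\nu$-dependent correction of the stepsize.

In that analysis convergence comes from the cap, and $m$ only affects constants. The present paper asks whether **the memory itself can act as the safeguard**. We keep the setting of [14] and add the nonsmooth endpoint.

**Assumption 1.** In problem (P):

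- (A1) $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is locally Hölder continuous of order $\nu\in[0,1]$.
- (A2) $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex.
- (A3) $\arg\min\varphi\ne\emptyset$.

For $\nu=0$, $f$ is any finite convex function and $\nabla f$ is any subgradient selection. We write $P_k:=\varphi(x^k)-\min\varphi$ and $P_K^{\min}:=\min_{1\le k\le K}P_k$.

### A. Contributions

For $\nu=1$, the uncapped rule converges on all problems satisfying Assumption 1 if and only if $m=\infty$ (Theorems 1 and 4). We know of no earlier published global convergence result for an undamped BB-type stepsize on this class. Full memory requires storing two scalars. It may also be discounted arbitrarily, provided what remains outweighs the current residual.

For $\nu<1$, the same full-memory rule gives $P_K^{\min}\to0$ without knowledge of $\nu$ (Theorem 2). When $\nu\in(0,1)$ and the solution set is bounded, Theorem 3 gives the following comparison.

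| Method | Bound on $P_K^{\min}$ |
|---|---|
| Safeguarded [14] | $O(K^{-\nu})$ |
| Full memory | $o(K^{-2\nu/(1+\nu)})$ |
| Full memory, $g=0$ | $O(K^{-(1+\nu)/2})$ |

Both new exponents are exact. One guarantee of [14] is lost: if $\nu<1$ and the solution set is unbounded, the iterates may drift to infinity (Theorem 5).

The exponent $(1+\nu)/2$ is already attained, also for composite problems, by variants of AdaGrad [7] that prescribe a stepsize $D/(\sum_i\|y^i\|^2)^{1/2}$ with a parameter $D$ [3, 17]. We show that for $g=0$ the least-squares rule takes this form by itself, with $D$ selected by the trajectory.

### B. Paper organization

Section II explains the mechanism and states the algorithm. Section III proves convergence and rates. Section IV gives the counterexamples, and Section V closes the paper.

## II. Memory as a safeguard

### A. A motivating example

Let $f(x)=|x|$ and $g=0$, and consider a run in which every step crosses the origin. Then $\langle s^i,y^i\rangle=2\gamma_i$ and $\|y^i\|^2=4$, so each pair recommends half of the stepsize that produced it. With full memory,
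$$\gamma_{k+1}=\frac1{2k}\sum_{i=1}^k\gamma_i=\Big(1-\frac1{2k}\Big)\gamma_k .$$
Thus $\gamma_k$ decays like $k^{-1/2}$, the classical subgradient schedule. Equivalently, $\gamma_{k+1}^2\sum_{i\le k}\|y^i\|^2$ is nearly constant. Lemma 1 shows that a corrected version of this quantity is monotone on every convex problem.

### B. The algorithm

**Algorithm 1** (undamped Anderson stepsize).

*Require* $x^0\in\mathbb R^n$ and $A_0,B_0>0$. *Repeat for* $k=0,1,\dots$

1. Set $\gamma_{k+1}=A_k/B_k$ and compute $x^{k+1}$ by (1).
2. Choose a discount factor $\beta_{k+1}\in(0,1]$ and set
$$A_{k+1}=\beta_{k+1}\big(A_k+\langle s^{k+1},y^{k+1}\rangle\big),\qquad B_{k+1}=\beta_{k+1}\big(B_k+\|y^{k+1}\|^2\big).$$

Monotonicity of $\nabla f$ keeps $A_k$ positive. *Full memory* means $\beta_k\equiv1$. This is exactly (AA$_\infty$) when $A_0=\langle s^0,y^0\rangle>0$ and $B_0=\|y^0\|^2$ come from an additional starting point $x^{-1}$. All convergence results below allow arbitrary $A_0,B_0>0$.

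## III. Convergence without damping

Throughout this section Assumption 1 holds. We use the residual
$$r^k:=y^k-s^k/\gamma_k\in\partial\varphi(x^k)\qquad(k\ge1)$$
and the quantities
$$a_k:=\frac{\langle s^{k+1},y^{k+1}\rangle}{A_k},\qquad b_k:=\frac{\|y^{k+1}\|^2}{B_k},\qquad u_k:=\frac{\|r^k\|^2}{B_k},\qquad W_k:=\frac{A_k^2}{B_k}\,e^{u_k}.$$
The letters $c,C$ denote positive constants that may depend on the problem and the initialization, but not on the iteration. The symbol $\asymp$ denotes equality up to such constants.

### A. A memory condition

> **Condition (M).** For every $k\ge1$, either $\beta_k=1$ or $B_k\ge2\|r^k\|^2$.

Full memory satisfies (M). So does exponential forgetting at any rate $\beta\in(0,1)$, if it is slowed down when the residual is large:
$$\beta_k=\min\Big\{1,\ \max\Big\{\beta,\ \frac{2\|r^k\|^2}{B_{k-1}+\|y^k\|^2}\Big\}\Big\}.$$

### B. Preliminary results

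**Fact 1** ([13, Fact 2.2]). *Let $\nu>0$. For every bounded set $\Omega$ there is $C$ such that*
$$\|\nabla f(x)-\nabla f(x')\|^{1+1/\nu}\le C\langle x-x',\nabla f(x)-\nabla f(x')\rangle\qquad\forall x,x'\in\Omega .$$
*If $\nabla f$ is globally $\nu$-Hölder, this holds with $\Omega=\mathbb R^n$.*

The next lemma is the basis of the analysis. It uses no smoothness.

**Lemma 1** (monotone quantity). *Under (M), for every $k\ge1$,*
$$W_{k+1}\le\sqrt{\beta_{k+1}}\;W_k.\tag{2}$$
*Moreover, with $\rho:=1+\sqrt{\max\{1,u_1\}}$,*
$$\gamma_{k+1}A_k=\gamma_{k+1}^2B_k\le W_k,\qquad\|s^{k+1}\|^2\le\gamma_{k+1}^2\|r^k\|^2\le W_k,\qquad\gamma_{k+2}\le\rho\gamma_{k+1}.\tag{3}$$

*Proof.* Let $d:=s^{k+1}/\gamma_{k+1}$. By (1),
$$-d-\nabla f(x^k)\in\partial g(x^{k+1}),\qquad r^k-\nabla f(x^k)\in\partial g(x^k).\tag{4}$$
Monotonicity of $\partial g$ gives $\langle d+r^k,d\rangle\le0$. Hence $\|d\|\le\|r^k\|$, a known estimate [12], [13, Lem. 3.1]. Since $\gamma_{k+1}=A_k/B_k$, we have $a_k=\langle d,y^{k+1}\rangle/B_k$, and therefore
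$$a_k^2\le u_kb_k.\tag{5}$$

Define $\hat u:=\beta_{k+1}u_{k+1}$ and $t:=(1+a_k)^2/(1+b_k)$. Expanding $r^{k+1}=y^{k+1}-d$ gives
$$\hat u=\frac{\|r^{k+1}\|^2}{B_k(1+b_k)}\le\frac{u_k-2a_k+b_k}{1+b_k}.\tag{6}$$
In the sum $\hat u+t$ the terms $2a_k$ cancel. By (5),
$$\hat u+t\le\frac{1+u_k+b_k+a_k^2}{1+b_k}\le1+u_k .$$
Thus $t\le1+u_k-\hat u\le e^{u_k-\hat u}$, and
$$\frac{W_{k+1}}{W_k}=\beta_{k+1}\,t\,e^{u_{k+1}-u_k}\le\beta_{k+1}\,e^{(1-\beta_{k+1})u_{k+1}}.$$
This proves (2) if $\beta_{k+1}=1$. Otherwise $u_{k+1}\le\frac12$ by (M), and (2) follows from $e^{1-\beta}\le1/\beta$.

The first two bounds in (3) follow from $1\le e^{u_k}$ and $u_k\le e^{u_k}$. For the last one, (6) and (M) give $u_{k+1}\le\max\{1,u_k\}$. Then (5) yields $\gamma_{k+2}/\gamma_{k+1}=(1+a_k)/(1+b_k)\le1+\sqrt{u_k}\le\rho$. ∎

In particular the step lengths are bounded, a property that [4] enforces by truncation.

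Fix $x^\star\in\arg\min\varphi$ and $\xi\in\partial f(x^\star)$ with $-\xi\in\partial g(x^\star)$. Set $\delta_k:=\|x^k-x^\star\|^2$ and
$$\tilde f(x):=f(x)-f(x^\star)-\langle\xi,x-x^\star\rangle,\qquad\tilde g(x):=g(x)-g(x^\star)+\langle\xi,x-x^\star\rangle .$$
These functions are nonnegative and sum to $\varphi-\min\varphi$. By (A1) there is $H>0$ such that
$$\tilde f(x^\star+s)\le H\|s\|^{1+\nu}\quad\text{whenever }\|s\|^2\le W_1 .$$

**Lemma 2** (distance estimates). *Under (M), for $k\ge1$, $\gamma=\gamma_{k+1}$ and $s=s^{k+1}$,*
$$\delta_{k+1}+\|s\|^2+2\gamma P_{k+1}\le\delta_k+2W_ka_k,\tag{7}$$
$$\delta_{k+1}+2\gamma\min\{P_k,P_{k+1}\}\le\delta_k+2W_k\min\{1,a_k\},\tag{8}$$
$$\delta_{k+1}+\|s\|^2+2\gamma\big(\tilde f(x^k)+\tilde g(x^{k+1})\big)\le\delta_k+2H\gamma\|s\|^{1+\nu}.\tag{9}$$
*If $\sum_k\gamma_k=\infty$ and $\sum_kW_k\min\{1,a_k\}<\infty$, then $(x^k)$ converges to a solution.*

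*Proof.* The first inclusion in (4) gives
$$\delta_{k+1}+\|s\|^2+2\gamma T\le\delta_k,\qquad T:=g(x^{k+1})-g(x^\star)+\langle\nabla f(x^k),x^{k+1}-x^\star\rangle .$$
We bound $T$ from below in three ways.

- Convexity of $f$ gives $T\ge P_{k+1}-\langle s,y^{k+1}\rangle$. Since $\gamma\langle s,y^{k+1}\rangle=\gamma A_ka_k\le W_ka_k$, (7) follows.

- Convexity of $f$ and the second inclusion in (4) give $T\ge P_k+\langle r^k,s\rangle$. Hence $\delta_{k+1}+2\gamma P_k\le\delta_k+\gamma^2\|r^k\|^2\le\delta_k+W_k$. Together with (7) this proves (8).

- Write $x^{k+1}-x^\star=x^k-(x^\star-s)$. Convexity of $f$ gives
$$T\ge g(x^{k+1})-g(x^\star)+f(x^k)-f(x^\star-s)=\tilde g(x^{k+1})+\tilde f(x^k)-\tilde f(x^\star-s).$$
Since $\|s\|^2\le W_1$, (9) follows.

Under the final hypotheses, (8) shows that $(\delta_k)$ converges for every solution $x^\star$, and that $\liminf_kP_k=0$. By boundedness and lower semicontinuity, $(x^k)$ has an optimal limit point. Taking that point as $x^\star$ gives $\delta_k\to0$. ∎

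Inequality (9) uses smoothness only on a fixed ball around $x^\star$, wherever $x^k$ lies. This is why local assumptions will suffice.

### C. The locally Lipschitz case

**Theorem 1.** *Let Assumption 1 hold with $\nu=1$, and let Algorithm 1 satisfy (M). Then $\inf_k\gamma_k>0$, the sequence $(x^k)$ converges to a solution, and $P_K^{\min}=o(1/K)$. With full memory, moreover, $A_k$ and $B_k$ have finite limits and $\sum_{k\ge1}P_k<\infty$.*

*Proof.* We treat large and small stepsizes separately, as is done for AdaGrad in [2].

**Claim 1.** *For every $c>0$, $\ \sum_{k\ge1:\ \gamma_{k+1}\ge c}W_k\min\{1,a_k\}<\infty$.*

Let $\tau:=1+\ln(W_1/c)$ and define
$$E_k:=[\tau-\ln A_k]_+,\qquad\hat E_k:=[\tau-\ln A_k-\ln(1+a_k)]_+\le E_k .$$
Then $E_{k+1}\le\hat E_k+\ln(1/\beta_{k+1})$. By (2),
$$W_{k+1}\ln\frac1{\beta_{k+1}}\le2W_{k+1}\ln\frac{W_k}{W_{k+1}}\le2(W_k-W_{k+1}).$$
Consequently
$$W_{k+1}(E_{k+1}+2)\le W_k(E_k+2)-W_k(E_k-\hat E_k),$$
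and so $\sum_kW_k(E_k-\hat E_k)<\infty$. If $\gamma_{k+1}\ge c$, then $A_k\le W_1/c$ by (3), that is, $E_k\ge1$. For such $k$,
$$E_k-\hat E_k=\min\{E_k,\ln(1+a_k)\}\ge\tfrac12\min\{1,a_k\},$$
which proves the claim.

**Claim 2.** *$(x^k)$ is bounded.*

If $\gamma_{k+1}<1/(2H)$, then $\delta_{k+1}\le\delta_k$ by (9). At the remaining iterations, the increases of $\delta_k$ are summable by (8) and Claim 1.

**Conclusion.** Fact 1 now gives $\|y^k\|^2\le C\langle s^k,y^k\rangle$ for all $k\ge1$. By induction, $A_k/B_k\ge\min\{\gamma_1,1/C\}$. Claim 1 therefore applies to all iterations, and Lemma 2 gives convergence to a solution.

Summing (8) shows that the nonincreasing sequence $(P_k^{\min})$ is summable, hence $o(1/k)$.

With full memory, $A_k$ and $B_k$ are nondecreasing, and they are bounded by (3). Thus $\sum_ka_k<\infty$, and (7) gives $\sum_kP_k<\infty$. ∎

### D. The locally Hölder and nonsmooth cases

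**Theorem 2.** *Let Assumption 1 hold with $\nu\in[0,1)$, and use full memory. Then $\liminf_kP_k=0$. If $\arg\min\varphi$ is bounded, so is $(x^k)$. If the solution is unique, $(x^k)$ converges to it.*

*Proof.* By (3) the stepsizes are bounded. Hence, for all $\sigma\ge0$,
$$2H\gamma_{k+1}\sigma^{1+\nu}-\sigma^2\le(2H\gamma_{k+1})^{2/(1-\nu)}\le C\gamma_{k+1}^2 .$$
Let $U_k:=\delta_k+2\gamma_k\tilde g(x^k)$. For $k\ge2$, (9) and $\gamma_k\ge\gamma_{k+1}/\rho$ give
$$U_{k+1}\le\delta_k-2\gamma_{k+1}\tilde f(x^k)+C\gamma_{k+1}^2\le U_k-\tfrac2\rho\gamma_{k+1}P_k+C\gamma_{k+1}^2.\tag{10}$$

First, $\sum_k\gamma_k=\infty$. Otherwise (10) would make $(x^k)$, and hence $(y^k)$, bounded. Then $B_k=O(k)$ and $\gamma_{k+1}\ge A_0/B_k\ge c/k$, a contradiction.

If $(A_k)$ is bounded, then $\sum_ka_k<\infty$. Lemma 2 and its proof then give all assertions.

Otherwise $\gamma_k\to0$ by (3). Fix $\varepsilon>0$. For large $k$, (10) shows that
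$$P_k\ge\varepsilon\quad\Longrightarrow\quad U_{k+1}\le U_k-\varepsilon\gamma_{k+1}/\rho .$$
Hence $P_k<\varepsilon$ infinitely often.

If $\arg\min\varphi$ is bounded, convexity implies that
$$\Delta_\varepsilon:=\sup\{\|x-x^\star\|^2:\varphi(x)\le\min\varphi+\varepsilon\}$$
is finite. When $P_k<\varepsilon$, the first inequality in (10) gives $U_{k+1}\le\Delta_\varepsilon+C\gamma_{k+1}^2$. At all other large indices $U_{k+1}\le U_k$. Thus $\limsup_k\delta_k\le\Delta_\varepsilon$. If the solution is unique, compactness of the sublevel sets gives $\Delta_\varepsilon\to0$ as $\varepsilon\to0$. ∎

**Theorem 3** (rates). *In the setting of Theorem 2, suppose that $(x^k)$ is bounded, as is the case when $\arg\min\varphi$ is bounded.*

*(i) If $\nu>0$, then $P_K^{\min}=o\big(K^{-2\nu/(1+\nu)}\big)$.*

*(ii) If $g=0$, there is $D\in(0,\infty)$ such that*
$$\gamma_{k+1}=\frac{D+o(1)}{\sqrt{B_0+\sum_{i=1}^k\|y^i\|^2}},\qquad\text{and}\qquad\frac1K\sum_{k=1}^KP_k=O\big(K^{-(1+\nu)/2}\big).$$

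*Boundedness may be replaced by global $\nu$-Hölder continuity of $\nabla f$, at the cost of a factor $(\ln K)^{(3+\nu)/2}$ in the last estimate.*

*Proof.* Under either hypothesis $\|y^k\|\le C\|s^k\|^\nu$, and the steps are bounded by (3). So $A_k$ and $B_k$ have bounded increments, and $a_k,b_k$ are bounded. Comparison with integrals gives, for every $\varepsilon>0$,
$$\sum_ka_kA_k^{-\varepsilon}<\infty,\qquad\sum_kb_kB_k^{-\varepsilon}<\infty.\tag{11}$$
Also $a_k\le C\ln(1+a_k)$, so summing (7) gives
$$\delta_k\le C\big(1+\ln(A_k/A_1)\big).\tag{12}$$
Thus $R_K:=1+\max_{k\le K}\delta_k$ is $O(\ln K)$. It is $O(1)$ if the iterates are bounded.

*(i)* Let $\theta:=\frac{1-\nu}{1+\nu}\in(0,1)$. By Hölder's inequality and Fact 1,
$$B_k\le B_0+k^\theta\Big(\sum_{i=1}^k\|y^i\|^{1+1/\nu}\Big)^{1-\theta}\le Ck^\theta A_k^{1-\theta}.$$
Hence $\gamma_{k+1}\ge cA_k^\theta k^{-\theta}$. Dividing (7) by $A_k^\theta$ and using $A_{k+1}\ge A_k$ gives
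$$\frac{\delta_{k+1}}{A_{k+1}^\theta}+2ck^{-\theta}P_{k+1}\le\frac{\delta_k}{A_k^\theta}+2W_1a_kA_k^{-\theta}.$$
By (11), $\sum_kk^{-\theta}P_{k+1}<\infty$. The terms with $K/2\le k<K$ then show that $K^{1-\theta}P_K^{\min}\to0$, and $1-\theta=2\nu/(1+\nu)$.

*(ii)* Now $r^k=\nabla f(x^k)=-s^{k+1}/\gamma_{k+1}$, so (6) is an equality:
$$2a_k-b_k=u_k-(1+b_k)u_{k+1}.$$
Using $\ln(1+a)\ge a-a^2/2$, $\ln(1+b)\le b$ and (5), we obtain
$$\ln\frac{W_{k+1}}{W_k}\ge2a_k-a_k^2-b_k+u_{k+1}-u_k\ge-(u_k+u_{k+1})b_k .$$
By (12) and (3),
$$\|\nabla f(x^k)\|^2\le C(1+\delta_k)\le CA_k\le C\sqrt{B_k}.$$
Hence $u_k+u_{k+1}\le CB_k^{-1/2}$, and (11) shows that $W_k$ has a positive limit.

If $B_k\to\infty$, then $u_k\to0$ and $A_k^2/B_k$ has the same limit. Otherwise $A_k$ and $B_k$ both converge, by (3). In either case $\gamma_{k+1}^2B_k=\gamma_{k+1}A_k\to D^2>0$.

Next, multiply (7) by $A_k$ and sum over $k=1,\dots,K$. Summation by parts gives $\sum_kA_k(\delta_k-\delta_{k+1})\le R_KA_K$. Since $A_ka_k=A_{k+1}-A_k$ and $\gamma_{k+1}A_k\ge c$,
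$$\sum_{k=1}^K\big(P_{k+1}+A_k\|s^{k+1}\|^2\big)\le CR_KA_{K+1}.\tag{13}$$

Let $\alpha:=(1+\nu)/2$. We have $A_{k+1}-A_k\le C\|s^{k+1}\|^{2\alpha}$ and $A_{k+1}\le CA_k$, so
$$A_{k+1}^{1+\alpha}-A_k^{1+\alpha}\le C\big(A_k\|s^{k+1}\|^2\big)^\alpha .$$
Summing, and applying Hölder's inequality and (13), gives
$$A_{K+1}^{1+\alpha}\le A_1^{1+\alpha}+CK^{1-\alpha}(R_KA_{K+1})^\alpha .$$
Hence $A_{K+1}\le CK^{1-\alpha}R_K^\alpha$. Substituting in (13) yields $\sum_{k\le K}P_{k+1}\le CR_K^{1+\alpha}K^{1-\alpha}$. ∎

## IV. Worst-case examples

### A. No finite memory suffices

**Theorem 4.** *For every integer $m\ge1$ there is a strongly convex $f:\mathbb R\to\mathbb R$ with Lipschitz derivative on which (1), with $g=0$ and stepsize (AA$_m$), has a periodic orbit of nonoptimal points.*

*There is also a convex $f$ with Lipschitz derivative and a unique minimizer for which such an orbit is generated from two starting points, with no other initial memory.*

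*Proof.* For $m=1$, both statements follow from the four-cycle of the BB method in [4, §2]. Let $m\ge2$.

We construct a cycle $p_0,\dots,p_{m+2}$, with indices taken modulo $m+3$. For parameters $\eta,M>0$ and $\varepsilon\ge0$, prescribe the derivatives $h_j=f'(p_j)$ as
$$h_0=-M-\varepsilon,\qquad h_1=-M,\qquad h_2=1+\eta+m\varepsilon,$$
$$h_j=1+(m+2-j)\varepsilon\qquad(3\le j\le m+2).$$

Let $\gamma_0:=M+1$. Given $\gamma_1,\dots,\gamma_{m+2}$, pair $j$ consists of
$$\sigma_j:=-\gamma_jh_{j-1},\qquad y_j:=h_j-h_{j-1}.$$
Let $\Gamma_j$ be the quotient (AA$_m$) formed from pairs $j-m,\dots,j-1$. These are all pairs except $j$, $j+1$ and $j+2$. The data describe a periodic orbit when
$$\gamma_j=\Gamma_j\ \text{ for all }j,\qquad\sum_j\sigma_j=0.\tag{14}$$

Consider the box
$$Q:\qquad\eta\in\big[\tfrac1{3(m+3)},1\big],\quad M\in[1,m+2],\quad\gamma_1,\dots,\gamma_{m+2}\in[0,2].$$
Define a map $T_\varepsilon$ on $Q$ as follows. First overwrite $\gamma_j$ by $\Gamma_j$, successively for $j=1,\dots,m+2$. Then, using the new stepsizes, replace $(\eta,M)$ by
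$$\eta':=\frac{\eta\,\Gamma_0}{M+1},\qquad M':=M-\sum_j\sigma_j .$$
Fixed points of $T_\varepsilon$ solve (14). Every window contains one of the pairs $0,2,3$, so no denominator vanishes. Thus $T_\varepsilon$ is jointly continuous in its argument and in $\varepsilon$.

**Claim.** *$T_0$ maps $Q$ into its interior.*

For $\varepsilon=0$ the only nonzero differences are
$$y_0=-(M+1),\qquad y_2=M+1+\eta,\qquad y_3=-\eta .$$
Among these three pairs, $\Gamma_1$ and $\Gamma_2$ use only pair $0$. Since $\sigma_0=y_0$, the new values are $\gamma_1=\gamma_2=1$, and so $\sigma_1=\sigma_2=M$.

The quotient $\Gamma_3$ uses pair $2$ and possibly pair $0$. Hence $\frac13\le M/y_2\le\gamma_3<1$.

For $4\le j\le m+2$, the quotient $\Gamma_j$ uses pairs $2$ and $3$, and possibly pair $0$. Since
$$0<\sigma_2y_2+\sigma_3y_3=My_2+\gamma_3(1+\eta)\eta\le y_2^2,$$
we get $0<\gamma_j\le1$.

Finally, $\Gamma_0$ uses only pair $3$. Therefore
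$$\eta'=\frac{\gamma_3(1+\eta)}{M+1}\in\Big(\frac1{3(m+3)},1\Big),\qquad M'=1+\gamma_3(1+\eta)+\sum_{j=4}^{m+2}\gamma_j\in(1,m+2).$$
This proves the claim.

By compactness, $T_\varepsilon$ maps $Q$ into its interior for all small $\varepsilon\ge0$. Brouwer's theorem gives a fixed point, at which $\gamma_1\to1$ as $\varepsilon\to0$. Set $p_{m+2}=0$ and $p_j=p_{j-1}+\sigma_j$. Then $p_0=-(M+1)$ and $p_1=-1+o(1)$, while $\sigma_j<0$ for $j\ge3$. Hence
$$p_0<p_1<p_{m+2}<p_{m+1}<\dots<p_2 .$$

In this order the values $h_j$ are nondecreasing, and they are strictly increasing if $\varepsilon>0$. Let $f'$ be their piecewise affine interpolant, extended with slope $1$. No $h_j$ vanishes, so no point of the cycle is optimal. Taking $\varepsilon>0$ proves the first statement.

For the second, take $\varepsilon=0$ and start from the two points $p_{m+2},p_0$. The pairs missing from the initial windows are among $4,\dots,m+2$. These have $y_j=0$, so the iterates follow the cycle. The unique minimizer lies between $p_1$ and $p_{m+2}$. ∎

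On the second example, Theorem 1 shows that full memory converges from the same two starting points.

### B. The Hölder results are sharp

**Lemma 3** (persistent oscillation). *Let $\nu\in(0,1)$. There are a compact interval $I\subset(0,1)$ and $\kappa\in(0,1)$ with the following property. Let $\lambda>0$, suppose $|z|\lambda^{-1/(1-\nu)}\in I$, and set $z_+:=z-\lambda\operatorname{sgn}(z)|z|^\nu$. Then $zz_+<0$, and*
$$|z_+|\lambda_+^{-1/(1-\nu)}\in I\qquad\text{whenever }|\lambda_+/\lambda-1|\le\kappa .$$

*Proof.* Let $\zeta:=|z|\lambda^{-1/(1-\nu)}$. If $\zeta\in(0,1)$, the sign changes and $|z_+|\lambda^{-1/(1-\nu)}=\zeta^\nu-\zeta$. This function is positive and concave on $(0,1)$, with maximum below $1$.

Choose the right endpoint of $I$ between that maximum and $1$, and the left endpoint sufficiently small. Then $\zeta\mapsto\zeta^\nu-\zeta$ maps $I$ into its interior. The conclusion follows for small $\kappa$. ∎

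**Theorem 5.** *Let $\nu\in(0,1)$ and $\varepsilon>0$. Each of the following occurs with full memory, for some problem satisfying Assumption 1 and some $x^0,A_0,B_0$.*

*(i) $g=0$, the solution is unique, and $P_k\asymp k^{-(1+\nu)/2}$.*

*(ii) The solution is unique and $P_K^{\min}\ge cK^{-2\nu/(1+\nu)-\varepsilon}$.*

*(iii) $g=0$, $n=2$, and $\|x^k\|\to\infty$.*

*Proof.* For $M\ge0$ and $q>2$, let $N:=1+M^2$ and
$$f(z,v,w)=\frac{|z+Mv|^{1+\nu}}{1+\nu},\qquad g(z,v,w)=\iota_{\{0\}}(v)+\frac{|w|^q}q,$$
where $\iota$ denotes the indicator function. Start from $(z_0,0,1)$ with $z_0\in I$ and $A_0=B_0\ge4N/\kappa$. Then $z_k$ follows the recursion of Lemma 3 with $\lambda=\gamma_{k+1}$.

We show by induction that $\gamma_{k+1}\le1$ and $|z_k|\gamma_{k+1}^{-1/(1-\nu)}\in I$. This holds at $k=0$. If it holds at $k$, then $z_kz_{k+1}<0$ and $\omega:=|z_k|^\nu+|z_{k+1}|^\nu\le2$. Moreover,
$$\|y^{k+1}\|^2=N\omega^2,\qquad\langle s^{k+1},y^{k+1}\rangle=\gamma_{k+1}|z_k|^\nu\omega .$$
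Thus $a_k\le b_k/N$ and $b_k\le\kappa$. Hence $\gamma_{k+2}/\gamma_{k+1}\in[1-\kappa,1]$, and Lemma 3 completes the induction. In particular,
$$|z_k|\asymp\gamma_{k+1}^{1/(1-\nu)},\qquad B_{k+1}-B_k\asymp\gamma_{k+1}^{2\nu/(1-\nu)}.\tag{15}$$

*(i)* The same argument, with $N=1$, applies to $f(z)=|z|^{1+\nu}/(1+\nu)$ and $g=0$. Theorem 3(ii) gives $\gamma_{k+1}\asymp B_k^{-1/2}$. By (15), the increments of $B_k^{1/(1-\nu)}$ are then $\asymp1$. Therefore
$$B_k\asymp k^{1-\nu},\qquad\gamma_k\asymp k^{-(1-\nu)/2},\qquad|z_k|\asymp k^{-1/2},\tag{16}$$
which proves (i).

*(ii)* Take $N>2$ and $\theta=\frac{1-\nu}{1+\nu}$. Since $\gamma_{k+1}\ge A_0/B_k$, (15) shows that the increments of $B_k^{1/\theta}$ are bounded away from zero. So $B_k\ge ck^\theta$.

On the other hand, $\ln(1+a_k)\le b_k/N\le\frac2N\ln(1+b_k)$, so $A_k\le CB_k^{2/N}$. It follows that
$$\gamma_{k+1}\le Ck^{-\theta(1-2/N)},\qquad\sum_{k=1}^K\gamma_k\le CK^{1-\theta+2\theta/N}.$$

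The third coordinate is positive and satisfies $w_k=w_{k+1}+\gamma_{k+1}w_{k+1}^{q-1}$. Convexity of $w\mapsto w^{2-q}$ gives $w_{k+1}^{2-q}\le w_k^{2-q}+(q-2)\gamma_{k+1}$. Hence
$$P_K^{\min}\ge\frac{w_K^q}q\ge cK^{-(1-\theta+2\theta/N)\,q/(q-2)}.$$
Taking $N$ and $q$ large proves (ii).

*(iii)* Let $\ell(t,z):=(|t|^{1+\nu}+|z|^{1+\nu})^{1/(1+\nu)}$. Choose a convex nondecreasing $C^2$ function $\psi$ on $[0,\infty)$ that is constant near $0$ and equals the identity on $[1,\infty)$. Set
$$f(t,z):=\psi(\ell(t,z))-t .$$
This function is convex, and its gradient is bounded and locally $\nu$-Hölder. It is nonnegative and vanishes on the ray $\{t\ge1,\ z=0\}$.

Start at $t_0=1$. With $\lambda_k:=\gamma_{k+1}\ell(x^k)^{-\nu}$, the iteration reads
$$z_{k+1}=z_k-\lambda_k\operatorname{sgn}(z_k)|z_k|^\nu,\qquad t_{k+1}=t_k+\gamma_{k+1}\Big(1-\frac{t_k^\nu}{\ell(x^k)^\nu}\Big)\ge t_k .$$
Choose $z_0,\gamma_1>0$ small with $z_0\lambda_0^{-1/(1-\nu)}\in I$. Then choose $B_0$ large and $A_0=\gamma_1B_0$.

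Because the gradient is bounded, $a_k$, $b_k$ and $u_k$ are $O(1/B_0)$ uniformly in $k$. By (3), for $k\ge1$,
$$\gamma_{k+1}^2\le W_1/B_1=\gamma_2^2e^{u_1}\le4\gamma_1^2 .$$
All steps therefore have length $O(\gamma_1)$. Since $\ell(x^k)\ge1$, we obtain $|\lambda_{k+1}/\lambda_k-1|\le\kappa$ for all $k$. By Lemma 3, $z_k$ alternates in sign and $|z_k|\asymp\lambda_k^{1/(1-\nu)}$.

Suppose that $(t_k)$ is bounded. Then $(x^k)$ is bounded, $\lambda_k\asymp\gamma_{k+1}$, and
$$1-t_k^\nu/\ell(x^k)^\nu\asymp|z_k|^{1+\nu}.$$
The $z$-component of $y^{k+1}$ has size $\asymp|z_k|^\nu$, and its $t$-component is $O(|z_k|^{1+\nu})$. So (15) holds, and (16) follows as in (i). But then
$$t_{k+1}-t_k\asymp k^{-(1-\nu)/2}\,k^{-(1+\nu)/2}=1/k,$$
contradicting boundedness. Hence $t_k\to\infty$. ∎

## V. Closing remarks

For locally Lipschitz gradients, full memory can replace the cap in [14], and no fixed window can. For Hölder gradients, full memory gives better rate exponents, whereas the cap guarantees convergence of the iterates on unbounded solution sets.

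These results concern worst-case behavior, and no claim is made about practical speed. The constants depend on the initialization through $W_1$, which contains the factor $e^{u_1}$. Choosing $B_0\ge\|s^1\|^2/\gamma_1^2$ and $A_0=\gamma_1B_0$ ensures $u_1\le1$.

The examples in Theorem 4 come with no bound on the condition number that is uniform in $m$. We leave open whether, for a fixed condition number, every sufficiently long window is safe.
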